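# A Sharp Universality Threshold for Dual Screening of High-dimensional Outcomes and Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual screening repeatedly deletes rows and columns of a thresholded cross-correlation matrix, and tests the remaining block as if its entries were independent. We determine when this is justified. Our main theorem concerns any $N\times N$ matrix whose entries are a standardized kernel $K$ evaluated at independent latent points. If $K$ has operator norm $o(N^{-1/2})$, then, under weak moment conditions, the matrix behaves like a Gaussian matrix in every densest-subgraph problem and every stable first-order algorithm with finitely many bounded iterates. For correlations among $N$ variables, thresholded at $\varepsilon$ with null exceedance probability $\gamma$, the condition is $N\gamma\varepsilon^4\to0$, and it is sharp. With $n$ samples and $\varepsilon\asymp n^{-1/2}$, the false positive probability of Graph Independence Dual Screening tends to $0$ if $n^2\gg N$ and to $1$ if $n^2\ll N$. We also compute its exact limiting sensitivity. A module of size proportional to $N$ with correlations $\pm\rho$ can be screened from $n\gg1/\rho$ samples, which is the optimal order.

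## 1 Introduction

Measuring two high-dimensional modalities on the same subjects produces many more correlations than observations. Sure independence screening [9] reduces only the predictors. Graph Independence Dual Screening (GIDS), due to Park, Ye and Chen [22], reduces both sides by greedy deletion and then tests the significance of the remaining subgraph.

Let $R_{ij}$ be the sample correlation of $X_i$ and $Y_j$, for $i\le p$ and $j\le q$, computed from $n$ subjects. Put $N=p+q$. The analysis in [22] treats these correlations as nearly independent in two places. Its Assumption 2 postulates that conditioning on the deletions changes little, and its test uses an Erdős–Rényi null model. However, the $pq$ correlations are functions of only $nN$ numbers, and the algorithm searches for coordinated deviations among them.

We prove a general comparison between latent-variable matrices and Gaussian matrices, and use it to answer three questions.

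1. *When is the test valid?* For subgraphs of size proportional to $N$, it is valid if $N\gamma\varepsilon^4\to0$ and invalid if $N\gamma\varepsilon^4\to\infty$.
2. *How many samples are needed?* We obtain the exact limiting sensitivity for a module of proportional size. With a suitable threshold, $n\gg1/\rho$ suffices. The proof in [22] needs $n\gtrsim\rho^{-2}\log(pq)$.
3. *Does screening both sides help?* There are regimes where it retains 99% of the module, while one-sided ranking with the same weights retains almost none.

Universality of message passing and related algorithms is known for independent entries [3, 7, 13, 18], and for several classes with random-sign invariance or special deterministic structure [8, 12, 24]. For inner-product kernel matrices, Gaussian equivalence is known for the spectrum [19], but the spectrum does not determine the output of a nonlinear algorithm. Total variation comparisons [6, 11] need much larger latent dimension. To our knowledge, no earlier result covers algorithms or combinatorial optima for general latent-variable matrices.

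The proof uses several earlier ideas. Hu and Lu [15] and Montanari and Saeed [20] derive universality of optimal values from a uniform central limit theorem for the rows. Han and Shen [14] use smoothed min–max values for independent entries. Describing a matrix by its input–output pairs comes from Backhausz and Szegedy [2], and our first sampling lemma follows Rudelson and Vershynin [23]. There are two new steps. We derive the uniform central limit theorem from a spectral condition on the kernel, and we transfer whole trajectories of algorithms through a min–max problem.

Section 2 describes the models and procedures. Section 3 gives the assumptions and results, and Section 4 discusses their limits. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Latent-Variable Matrices for Joint Data Sets

All objects may depend on $N$, and $N\to\infty$. Let $x_1,\dots,x_p,y_1,\dots,y_q$ be independent random elements of arbitrary spaces, with laws $\mu_i$ and $\nu_j$. For a real kernel $K$, set

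$$
A_{ij}=K(x_i,y_j),\qquad \mathbf A=\frac1{\sqrt N}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
$$

Define $\mathbf G$ in the same way from an independent matrix $G$ of independent standard normal entries.

We also consider the *one-set model*. There $x_1,\dots,x_N$ are independent, $K$ is symmetric, and $\mathbf A_{ij}=K(x_i,x_j)/\sqrt N$ for $i\ne j$. The matrix $\mathbf G$ is symmetric with independent $\mathcal N(0,1/N)$ entries above the diagonal. Both have zero diagonal.

For a kernel $H$, let $\|H\|_{\rm op}$ be its norm as an integral operator from $L^2(\nu_j)$ to $L^2(\mu_i)$. Let $\|H\|_r$ be its $L^r(\mu_i\otimes\nu_j)$ norm. Both are maximized over $(i,j)$.

For Pearson correlations, $x_i$ and $y_j$ are the centered and normalized data vectors. They lie on the unit sphere of $\mathbb R^d$, where $d=n-1$, and $R_{ij}=\langle x_i,y_j\rangle$.

### 2.2 The Greedy Algorithm and Its Test

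GIDS uses the weights $|R_{ij}|\,1\{|R_{ij}|>\varepsilon\}$. Each step of Phase 1 deletes the $k_1$ active rows, or the $k_2$ active columns, with the smallest sums over the active block.

We take $k_1/N$ and $k_2/N$ to have positive limits. There is a fixed positive number of steps of each kind, and both final sizes are of order $N$. We call the order of the row and column steps the *schedule*. There are finitely many schedules, so results for each fixed schedule also apply to one chosen from the data.

Phase 2 continues one row or column at a time. It extracts the visited subgraph $(U,V)$ that maximizes total weight divided by $(|U||V|)^\lambda$, where $\lambda\in[1/2,1)$ is fixed.

Let $\hat\gamma_{U,V}$ and $\hat\gamma$ be the proportions of pairs with $|R_{ij}|>\varepsilon$ in $U\times V$ and in the whole matrix. Following [22], call $(U,V)$ *significant* if

$$
|U||V|\,D(\hat\gamma_{U,V}\|\hat\gamma)>|U|\log\frac{ep}{|U|}+|V|\log\frac{eq}{|V|}+\log\frac1{\delta_0}. \tag{1}
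$$

Here $D$ is the Bernoulli divergence and $\delta_0\in(0,1)$ is fixed. We use the same deterministic $\varepsilon$ for the weights and the test.

### 2.3 Residuals and First-Order Procedures

Fix $m$. Let $\mathcal B$ be any set of tuples $(w^t,z^t)_{t\le m}$ with $w^t\in[-1,1]^N$ and $z^t\in\mathbb R^N$. For a matrix $\mathbf M$, define

$$
r_{\mathcal B}(\mathbf M)=\min\Big\{1,\ \inf_{(w,z)\in\mathcal B}\frac1N\sum_{t\le m}\|\mathbf Mw^t-z^t\|_1\Big\}.
$$

This measures how nearly $\mathbf M$ can produce some input–output pattern in $\mathcal B$.

A *first-order procedure* consists of a vector $w^1\in[-1,1]^N$ and maps $F_t$ with values in $[-1,1]^N$. An *$\eta$-run* on $\mathbf M$ is a tuple satisfying

$$
w^{t+1}=F_t(z^1,\dots,z^t),\qquad \sum_{t\le m}\|\mathbf Mw^t-z^t\|_1\le\eta N.
$$

The exact run has $\eta=0$. A statistic $\Psi$ of the tuple has *stable Gaussian limit* $\psi$ if, for each $\delta>0$, there is $\eta>0$ such that every $\eta$-run on $\mathbf G$ has $|\Psi-\psi|\le\delta$, with probability tending to one.

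## 3 Theoretical Properties

### 3.1 Assumptions

The first assumption fixes the variance and is a Lyapunov condition on the tails. It allows sparse graphs with diverging degrees. The square is taken pointwise.

**Assumption 1.** $\|K^2-1\|_{\rm op}\to0$ and $\|K\|_4^4=o(N)$.

The second limits the latent structure.

**Assumption 2.** $\kappa:=\sqrt N\,\|K\|_{\rm op}\to0$.

For the applications, let $R$ be the sample correlation of two independent normal variables. Put

$$
\gamma=P(|R|>\varepsilon),\qquad \Lambda=N\gamma\varepsilon^4.
$$

**Assumption 3.** $p/N\to\alpha_0\in(0,1)$, $\ \varepsilon\to0$, $\ \liminf n\varepsilon^2>0$, and $N\gamma\to\infty$.

This permits $N$ to grow as fast as $e^{o(n)}$.

### 3.2 Theoretical Results

**Theorem 3.1.** *Under Assumptions 1 and 2, in both the two-set and one-set models, and for every fixed $m$,*

$$
\sup_{\mathcal B}\,E\,\big|r_{\mathcal B}(\mathbf A)-r_{\mathcal B}(\mathbf G)\big|\longrightarrow0.
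$$

**Corollary 3.2.** *Under the same assumptions, the following hold in probability.*

*(a) For any nonempty $\mathcal W\subset[-1,1]^N$ and bounded $c:\mathcal W\to\mathbb R$,*

$$
\sup_{w\in\mathcal W}\Big\{\frac{w^\top\mathbf Aw}N+c(w)\Big\}-\sup_{w\in\mathcal W}\Big\{\frac{w^\top\mathbf Gw}N+c(w)\Big\}\to0.
$$

*(b) If $\Psi$ has stable Gaussian limit $\psi$, then $\Psi\to\psi$ on the exact run on $\mathbf A$. If $F_t$ and $\Psi$ are uniformly continuous for the norm $\|\cdot\|_1/N$, uniformly in $N$, it suffices that $\Psi\to\psi$ on the exact run on $\mathbf G$.*

In particular, the Gaussian state evolution of approximate message passing with bounded Lipschitz nonlinearities holds for $\mathbf A$.

The corollary also applies to the spherical random geometric graph in dimension $d$ with density $\gamma\le1/2$, whenever $1\ll N\gamma\ll d/\log(1/\gamma)$; see Section 5.4. Its extremal bisections then have the same second-order term as those of the Erdős–Rényi graph [21]. At $\gamma=1/2$ this needs only $d\gg N$, although the two graphs remain distinguishable for $d\ll N^3$ [6].

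We next turn to the test.

**Theorem 3.3.** *Let all $N$ variables be independent and normal, and let Assumption 3 hold.*

*(a) If $\Lambda\to0$, then for each $c>0$, with probability tending to one, no subgraph with $|U|,|V|\ge cN$ is significant.*

*(b) If $\Lambda\to\infty$, then for some $c>0$, with probability tending to one, some such subgraph is significant.*

*(c) Let $\varepsilon=t/\sqrt n$ with $t>0$ fixed. The probability that the first subgraph extracted by GIDS is significant tends to $0$ if $n^2/N\to\infty$, and to $1$ if $n^2/N\to0$.*

To study sensitivity, let $I_X$ and $I_Y$ be the two sides of a module. Each variable in the module has the form $\pm\sqrt\rho\,F+\sqrt{1-\rho}\,Z$, with an arbitrary sign. The factor $F$ is shared and each variable has its own $Z$. These, and all variables outside the module, are independent standard normal. Write $\beta_0=1-\alpha_0$, and assume

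$$
|I_X|/N\to a_0\in(0,\alpha_0),\qquad |I_Y|/N\to b_0\in(0,\beta_0).
$$

Let $g$ be the density of $R$, and let $s$ be the standard deviation of $|R|1\{|R|>\varepsilon\}$. The signal strength is

$$
\omega_N=\frac{\sqrt N\,\rho^2(1+n\varepsilon^2)\,g(\varepsilon)}{s}\ \asymp\ \sqrt\Lambda\,(n\rho)^2. \tag{2}
$$

Fix a schedule, and let $(\alpha_t,\beta_t)$ be the limits of the active sizes after $t$ steps, divided by $N$. Given $\omega>0$, define $(a_t,b_t)$ as follows. A limiting row has a label $\ell\sim{\rm Bernoulli}(a_0/\alpha_0)$ and an independent standard Brownian motion $B$. If step $t+1$ deletes rows, this row passes the step when

$$
B(\beta_t)+\omega b_t\ell>c_t. \tag{3}
$$

Choose $c_t$ so that the probability of passing all row steps so far equals $\alpha_{t+1}/\alpha_0$. Then set

$$
a_{t+1}=\alpha_0\,P(\ell=1,\ \text{all row steps so far are passed}),\qquad b_{t+1}=b_t.
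$$

Column steps are defined symmetrically.

**Theorem 3.4.** *(a) Suppose Assumption 3 holds, $\Lambda\to0$, and $\omega_N\to\omega\in(0,\infty)$. The active sets of Phase 1 satisfy*

$$
|U_t\cap I_X|/N\to a_t,\qquad |V_t\cap I_Y|/N\to b_t\qquad\text{in probability}.
$$

*(b) Suppose $n\rho\to0$ and $I_X$ is uniformly placed. Any procedure that selects $k$ rows retains an expected fraction $k/p+o(1)$ of $I_X$.*

By (2), part (b) applies when $\omega_N$ is bounded and $\Lambda\to\infty$. So the condition on $\Lambda$ is sharp here too.

**Corollary 3.5.** *(a) Suppose $N\ge n^2$, $n\rho\to\infty$ and $n\rho^2\log N\to0$. Let the final values of $\alpha_t,\beta_t$ exceed $a_0,b_0$. For every $\delta>0$, there is a threshold $\varepsilon$ for which Phase 1 retains a fraction at least $1-\delta$ of both $I_X$ and $I_Y$, with probability tending to one.*

*(b) In Theorem 3.4(a), let $\alpha_0=1/2$, $a_0=b_0=a$ and $\omega=6/a$, where $1/(2a)$ is an integer greater than 2. Delete $aN$ rows and $aN$ columns alternately until $2aN$ of each remain. The limiting sensitivity exceeds $0.99$ on both sides, for every such $a$. In contrast, keeping the $2aN$ rows with the largest initial sums has a limiting sensitivity that tends to $0$ as $a\to0$.*

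The mechanism in (b) is the one Feige and Ron [10] identified for planted cliques with independent edges.

## 4 Discussion

The quantity $\Lambda$ gives thresholding a precise role. The number of spurious neighbors of a variable, which is of order $N\gamma$, must be small compared with $\varepsilon^{-4}$.

For the dimensions and the two thresholds of the ADNI analysis in [22], $\Lambda$ is about $1.5$ and $0.4$. This is only indicative, because those variables are dependent within each modality. It suggests calibrating the test by permuting subjects.

The results have limits. Our statements about trajectories concern a fixed number of batch steps, and do not give the sensitivity of deletion one variable at a time. The applications assume independent null variables and modules of size proportional to $N$. The critical window $\Lambda\asymp1$ remains open.

## 5 Supplementary Materials

Write $|\theta|$ for the maximum norm of a vector, and $\|M\|_\square=\max_{|\sigma|,|\tau|\le1}\sigma^\top M\tau$. Let $Y=(y_j)$. In Sections 5.1–5.3 we allow $p+q\le N$, padding $\mathbf A$ and $\mathbf G$ with zeros. All estimates are uniform in the row index $i$.

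### 5.1 Sampling Lemmas

Let $e_j$ be independent random signs. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give, for any class of real functions,

$$
E\sup_f\Big|\sum_j\big(|f(y_j)|-E|f(y_j)|\big)\Big|\le4E\sup_f\Big|\sum_je_jf(y_j)\Big|. \tag{4}
$$

We also use the identity, for a uniformly random subset $J$ of the indices,

$$
\sum_{j\ne l}M_{jl}=4E_J\sum_{j\in J,\ l\notin J}M_{jl}. \tag{5}
$$

**Lemma 5.1.** *For any kernel $H$,*

$$
E\sup_{|\theta|\le1}\Big\|\sum_j\theta_jH(\cdot,y_j)\Big\|_{L^2(\mu_i)}\le q\|H\|_{\rm op}+4\sqrt q\,\|H\|_2, \tag{6}
$$

$$
E\big\|(H(x_i,y_j))_{ij}\big\|_\square\le pq\|H\|_{\rm op}+4(q\sqrt p+p\sqrt q)\|H\|_2. \tag{7}
$$

*Proof.* The supremum in (6) equals $\sup_{\|h\|_2\le1}\sum_j|\langle h,H(\cdot,y_j)\rangle|$. Each summand has mean at most $\|H\|_{\rm op}$, and $E\|\sum_je_jH(\cdot,y_j)\|_2\le\sqrt q\|H\|_2$. So (6) follows from (4).

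For (7), condition on the $x_i$ and apply (4) to the functions $\sum_i\sigma_iH(x_i,\cdot)$. With $M=(H(x_i,y_j))$, for any set of vectors $\sigma$,

$$
E\sup_\sigma\|M^\top\sigma\|_1\le\sum_jE\sup_\sigma\Big\|\sum_i\sigma_iH(x_i,\cdot)\Big\|_{L^2(\nu_j)}+4\sup_\sigma\|\sigma\|_2\,E\|Me\|_2. \tag{8}
$$

Now use (6) with the sides exchanged, and $E\|Me\|_2\le\sqrt{pq}\,\|H\|_2$. ∎

Fix $\mu=\mu_i$, and put

$$
k_j=K(\cdot,y_j),\qquad S_\theta=N^{-1/2}\sum_j\theta_jk_j.
$$

Norms of these functions refer to $\mu$. Also define

$$
\chi_\delta(\mathbf M)=\sup\{\|\mathbf Mw\|_1/N:\ |w|\le2,\ \|w\|_1\le\delta N\}.
$$

**Lemma 5.2.** *Under Assumptions 1 and 2,*

$$
E\sup_{|\theta|\le1}\big|\,\|S_\theta\|_2^2-\|\theta\|_2^2/N\,\big|\to0. \tag{9}
$$

*Moreover, $E\chi_\delta(\mathbf A)+E\chi_\delta(\mathbf G)\le C\sqrt\delta+o(1)$.*

*Proof.* The diagonal terms satisfy $E|\,\|k_j\|_2^2-1|\le\|K^2-1\|_{\rm op}$. The kernel $H(y,y')=\langle K(\cdot,y),K(\cdot,y')\rangle$ satisfies

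$$
\|H\|_{\rm op}\le\|K\|_{\rm op}^2,\qquad \|H\|_2\le\|K\|_{\rm op}\|K\|_2.
$$

By (5) and (7), the off-diagonal terms contribute $O(\kappa^2+\kappa)$. This proves (9).

The bound for $\chi_\delta(\mathbf A)$ follows from (8) and (9), applied on each side, since $\|w\|_2^2\le2\delta N$. For $\mathbf G$, use that its spectral norm has bounded mean. ∎

### 5.2 A Uniform Central Limit Theorem

The coefficients in the next lemma may be chosen after seeing $Y$.

**Lemma 5.3.** *Under Assumptions 1 and 2, for every fixed $\Theta$,*

$$
E\sup_{|\theta|\le\Theta}\Big|\int e^{\mathrm iS_\theta}\,d\mu-e^{-\|\theta\|_2^2/(2N)}\Big|\to0.
$$

*Proof.* By (9), it suffices to treat $\theta$ on a grid of fixed, arbitrarily small mesh. The grid has $e^{O(N)}$ points. Write $S_J$ for the part of $S_\theta$ indexed by $J$.

*Step 1: approximate orthogonality.* Let $\mathcal H$ be a family of $e^{O(N)}$ complex functions of norm at most one, independent of $(y_j)_{j\in J}$. We claim that

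$$
\sup_{h\in\mathcal H}\,\sup_\theta\Big|\int hS_J\,d\mu\Big|\to0\quad\text{in probability}, \tag{10}
$$

at a rate uniform in $J$ and $\mathcal H$.

Fix $\delta>0$, and call $j$ *large* for $h$ if $|\int hk_j\,d\mu|>\delta/\sqrt N$. For fixed $h$ these events are independent, each with probability at most $\kappa^2/\delta^2$. The probability that some $h$ has more than $\delta N$ large indices is therefore at most

$$
e^{O(N)}\,2^N(\kappa/\delta)^{2\delta N}\to0.
$$

The indices that are not large contribute at most $\Theta\delta$ to the integral. By (9), every set of at most $\delta N$ indices contributes at most $\Theta\sqrt\delta+o_P(1)$, uniformly over such sets. This proves (10).

*Step 2: no jumps.* Split the indices into $L$ blocks of size at most $\lceil N/L\rceil$. Put $\zeta(u)=\min(u^2,|u|^3)$. By duality,

$$
\|f\|_*:=\inf_{f=f_1+f_2}\big(\kappa^{-1/2}\|f_1\|_2+\|f_2\|_4\big)=\sup\big\{\langle h,f\rangle:\|h\|_2\le\kappa^{-1/2},\ \|h\|_{4/3}\le1\big\}.
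$$

For a block $J$, let $W_J=\sup_{|\theta|\le\Theta}\|S_J\|_*$. Assumption 1 gives $\|\int K^2(\cdot,y)\,d\nu_j(y)\|_2\le1+o(1)$. Hence, for large $N$,

$$
E\Big\|\sum_{j\in J}e_jk_j\Big\|_4^4\le3|J|^2(1+o(1))+3|J|\,\|K\|_4^4\le CN^2/L^2.
$$

Applying (4) to the dual description of $W_J$ yields $EW_J\le\Theta\sqrt\kappa+C\Theta L^{-1/2}$.

We have $\zeta(f_1+f_2)\le4f_1^2+8|f_2|^3$. Also $\sup_\theta\|S_J\|_2^2\le2\Theta^2/L$ with probability tending to one, by (9). On that event,

$$
\sup_\theta\int\zeta(S_J)\,d\mu\le4\kappa W_J^2+\min\{8W_J^3,\ 2\Theta^2/L\}\le o_P(1)+CW_JL^{-2/3}.
$$

Summing over the blocks,

$$
\sum_J\sup_\theta\int\zeta(S_J)\,d\mu\le o_P(1)+\Xi,\qquad E\,\Xi\le CL^{-1/6}, \tag{11}
$$

where $\Xi\ge0$ and $C$ depends only on $\Theta$.

*Step 3: variances.* Order the blocks. For a block $J$, let $h=\exp(\mathrm iS_{J^-})$, where $J^-$ is the union of the earlier blocks. Put $v_J=\sum_{j\in J}\theta_j^2/N$. By (10), $\int hS_J\,d\mu=o_P(1)$ uniformly on the grid. We claim that also, uniformly,

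$$
\int hS_J^2\,d\mu=v_J\int h\,d\mu+o_P(1).
$$

For the diagonal part of $S_J^2$, apply (6) to $K^2-1$. The error has mean $O(\|K^2-1\|_{\rm op}+\|K^2-1\|_2/\sqrt N)=o(1)$.

By (5), the off-diagonal part equals $4E_{J'}\int(hS_{J'})\,S_{J\setminus J'}\,d\mu$. For fixed $J'\subset J$, there are $e^{O(N)}$ functions $hS_{J'}$, and they are independent of $(y_j)_{j\in J\setminus J'}$. After normalizing them, (10) applies. By (9), their norms and all these integrals are bounded by a constant on one event of probability tending to one. We may therefore average over $J'$, which proves the claim.

*Step 4: conclusion.* Use $|e^{\mathrm iu}-1-\mathrm iu+u^2/2|\le\zeta(u)$ and telescope over the blocks. By Step 3 and (11),

$$
\sup_\theta\Big|\int e^{\mathrm iS_\theta}d\mu-\prod_J(1-v_J/2)\Big|\le o_P(1)+\Xi.
$$

The product equals $e^{-\|\theta\|_2^2/(2N)}+O(1/L)$. Let $N\to\infty$ and then $L\to\infty$. ∎

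For fixed $k$, let $\Delta_i(Y)$ be the supremum, over $\tau_1,\dots,\tau_k\in[-1,1]^q$, of the bounded-Lipschitz distance between the conditional law of $(S_{\tau_l}(x_i))_{l\le k}$ and the centered normal law with covariance $(\langle\tau_l,\tau_{l'}\rangle/N)$. These normal laws lie in a compact family. Lemma 5.3, applied to linear combinations of the $\tau_l$, and Lévy's continuity theorem give

$$
\max_iE\Delta_i\to0. \tag{12}
$$

### 5.3 Proof of Theorem 3.1 and Corollary 3.2

We first treat the two-set model, allowing $\mathcal B$ to depend on $Y$.

*Reduction to a finite set.* By (7), with probability $1-O(1/C_0)$, both $\|A\|_\square$ and $\|G\|_\square$ are at most $C_0N^{3/2}$. On this event we may discard all tuples with some $\|z^t\|_1>(2C_0+1)N$, since their residuals exceed one. If nothing remains, both residuals equal one.

Otherwise, a volume argument gives a $\delta N$-net $\mathcal B'$ of the remaining set in the $\ell_1$ norm, with $|\mathcal B'|\le e^{CN}$. Passing to the net changes each residual by at most $\delta+m\chi_\delta$.

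*Clipping.* Write each $\ell_1$ norm as a maximum over sign vectors. For $M=A$ or $G$, with rows $M_i$, the residual before truncation at one becomes $\min_{b\in\mathcal B'}\max_{\xi\in\{\pm1\}^{mN}}\mathcal E(b,\xi)$, where

$$
\mathcal E(b,\xi)=c(b,\xi)+\frac1N\sum_{i\le p}\sum_{l\le2m}\sigma_{li}\,\frac{\langle M_i,\tau_l\rangle}{\sqrt N}.
$$

The vectors $\sigma_l,\tau_l$ have entries in $[-1,1]$ and depend only on $(b,\xi)$.

Clip each $\langle M_i,\tau_l\rangle/\sqrt N$ to $[-C_0/\delta,C_0/\delta]$, and call the resulting function $\bar{\mathcal E}$. On the event above, at most $\delta N$ rows are clipped for each $\tau_l$. So $|\mathcal E-\bar{\mathcal E}|\le2m\chi_\delta$.

*Smoothing.* For $\beta>0$, define

$$
\mathcal V(M)=-\frac1{\beta N}\log\sum_{b}\Big(\sum_\xi e^{\beta N\bar{\mathcal E}(b,\xi)}\Big)^{-1}.
$$

It differs from $\min\max\bar{\mathcal E}$ by $O(1/\beta)$. Changing one row changes $\mathcal V$ by $O(1/N)$. Given $Y$ the rows are independent, so $\mathcal V(A)$ and $\mathcal V(G)$ have conditional variance $O(1/N)$ by the Efron–Stein inequality [5]. It remains to compare their conditional means.

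*Replacing one row.* Replace the rows of $A$ by those of $G$, one at a time. At row $i$, condition on $Y$ and on all other rows. Up to an additive constant, $\beta N\mathcal V$ equals

$$
-\log\Big\langle\big\langle e^{Z(b,\xi)}\big\rangle_{\xi\mid b}^{-1}\Big\rangle_b,\qquad Z=\beta\sum_l\sigma_{li}\,{\rm clip}\big(\langle M_i,\tau_l\rangle/\sqrt N\big).
$$

The brackets denote averages under probability measures that do not depend on row $i$.

The variable $Z$ is bounded by a constant. We may therefore approximate $u^{-1}$ and $\log u$ by polynomials, uniformly on a fixed compact subinterval of $(0,\infty)$. Up to an error $\eta$, the expression becomes a fixed linear combination of averages of finite products $\prod_re^{Z(b_r,\xi_r)}$.

Each product is a bounded Lipschitz function of at most $k=k(\eta)$ projections $\langle M_i,\tau\rangle/\sqrt N$. Replacing row $i$ thus changes the conditional mean of $\beta N\mathcal V$ by at most $2\eta+C_\eta\Delta_i$. Summing over $i$ and using (12),

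$$
\big|E[\mathcal V(A)-\mathcal V(G)\mid Y]\big|\le2\eta/\beta+o_P(1).
$$

No bound depends on $\mathcal B$. Take, in order, $N\to\infty$, $\eta\to0$, $\beta\to\infty$, $\delta\to0$ and $C_0\to\infty$. With Lemma 5.2, this proves the two-set case.

*The one-set model.* Split the indices into $L$ nearly equal blocks, and set the diagonal blocks of $\mathbf A$ and $\mathbf G$ to zero. By (5) and (7), and by the spectral norm bound for Gaussian blocks, this changes each residual by $O(L^{-1/2})$ in mean.

For $l=L,L-1,\dots,2$, replace the entries between block $l$ and the earlier blocks by Gaussian entries. At that stage, the latent points of block $l$ occur in no other entry. Let $\mathbf M_0$ be the rest of the matrix, and absorb it into $\mathcal B$ by replacing $z^t$ with $z^t-\mathbf M_0w^t$. The new set depends only on earlier latent points and on independent Gaussian entries. So the two-set result applies to each replacement. Finally let $L\to\infty$. ∎

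*Proof of Corollary 3.2.* For (a), the Gaussian optimum concentrates around its mean $v_N$. Apply the theorem with $m=1$ to

$$
\mathcal B_\pm=\{(w,z):w\in\mathcal W,\ \langle w,z\rangle/N+c(w)\ge v_N\pm\delta\}.
$$

With probability tending to one, $r_{\mathcal B_+}(\mathbf G)\ge\delta/2$ and $r_{\mathcal B_-}(\mathbf G)=0$. Hence $r_{\mathcal B_+}(\mathbf A)>0$ and $r_{\mathcal B_-}(\mathbf A)<\delta$. The optimum for $\mathbf A$ then lies in $[v_N-2\delta,v_N+\delta]$.

For (b), let $\mathcal B$ consist of the tuples that start at $w^1$, obey the update rules, and have $|\Psi-\psi|>\delta$. Stability bounds $r_{\mathcal B}(\mathbf G)$ away from zero. So $r_{\mathcal B}(\mathbf A)>0$ with probability tending to one, and the exact run on $\mathbf A$ is not in $\mathcal B$.

The last assertion follows by induction on $t$. Indeed, with probability tending to one, all $w,w'\in[-1,1]^N$ satisfy

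$$
\|\mathbf G(w-w')\|_1/N\le3\,(2\|w-w'\|_1/N)^{1/2}. \tag{13}
$$

∎

### 5.4 Kernels on the Sphere

We use two formulas from [1, Chapter 2]. By the Funk–Hecke formula, the kernel $h(\langle x,y\rangle)$ acts on spherical harmonics of degree $l$ with eigenvalue $E[h(R)Q_l(R)]$. By Laplace's formula,

$$
Q_l(r)=E\big(r+\mathrm i\sqrt{1-r^2}\,\upsilon\big)^l,
$$

where $\upsilon$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one. Hence, for $k\in\{1,2,4\}$ and all $l\ge k$,

$$
|Q_l(r)|\le C(|r|+n^{-1/2})^k. \tag{14}
$$

Also $Q_1(r)=r$ and $Q_2(r)=(dr^2-1)/(d-1)$.

The density $g(r)\propto(1-r^2)^{(d-3)/2}$ is log-concave. So, given $|R|>\varepsilon$, the excess $|R|-\varepsilon$ is stochastically smaller than $|R|$. Moreover, $-(\log g)'$ is increasing and is of order $n\varepsilon$ on $[\varepsilon/2,2\varepsilon]$. When $n^{-1/2}\lesssim\varepsilon\to0$, it follows that

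$$
E\big[|R|^k\,\big|\,|R|>\varepsilon\big]\le C_k\varepsilon^k,\qquad g(\varepsilon)\asymp n\varepsilon\gamma,\qquad s\asymp\varepsilon\sqrt\gamma. \tag{15}
$$

This gives the order stated in (2).

A standardized indicator $K$ of an event of probability $\gamma$ satisfies

$$
K^2-1=\frac{1-2\gamma}{\sqrt{\gamma(1-\gamma)}}\,K,\qquad \|K\|_4^4\le\frac1{\gamma(1-\gamma)}.
$$

So Assumption 2 implies Assumption 1 whenever $N\gamma(1-\gamma)\to\infty$. For the random geometric graph, (14) with $k=1$ and the sub-Gaussian tail of $R$ give $\|K\|_{\rm op}^2\le C\gamma\log(1/\gamma)/d$. This justifies the example after Corollary 3.2.

### 5.5 Proof of Theorem 3.3

Let $K$ be the standardized indicator of $|R|>\varepsilon$, with eigenvalues $\lambda_l$. They vanish for $l=0$ and for odd $l$. By (14) and (15),

$$
\lambda_2\asymp\sqrt\gamma\,\varepsilon^2,\qquad \sup_{l\ge4}|\lambda_l|\le C\sqrt\gamma\,\varepsilon^4. \tag{16}
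$$

The lower bound on $\lambda_2$ is immediate if $d\varepsilon^2\ge2$, and otherwise follows from the normal limit of $\sqrt nR$. Thus $\kappa^2\asymp\Lambda$. The entries of $A$ are pairwise uncorrelated, so their total is $O_P(N)$.

**(a)** Corollary 3.2(a) and a Gaussian union bound give, uniformly in $(U,V)$,

$$
\Big|\sum_{U\times V}A_{ij}\Big|\le\Big(2|U||V|\log\Big[\binom p{|U|}\binom q{|V|}\Big]\Big)^{1/2}+o_P(N^{3/2}).
$$

For $|U|,|V|\ge cN$, this implies $\hat\gamma_{U,V}-\gamma=O_P(\sqrt{\gamma/N})=o_P(\gamma)$. A quadratic expansion of $D$ bounds the left side of (1) by $\log[\binom p{|U|}\binom q{|V|}]+o_P(N)$. Since

$$
\log\binom pk\le k\log(ep/k)-k(k-1)/(2p),
$$

inequality (1) fails by a margin of order $N$.

**(b)** The right side of (1) is $O(N)$. For $u>v$, the divergence $D(u\|v)$ increases in $u$ and is at least $(u-v)^2/(2u)$. So a subgraph of proportional size is significant, with probability tending to one, once

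$$
N^{-3/2}\sum_{U\times V}A_{ij}\to\infty\quad\text{in probability}. \tag{17}
$$

Let $\phi(x)$ indicate that the first coordinate of $x$ exceeds $d^{-1/2}$ in absolute value. Let $U$ and $V$ collect the variables with $\phi=1$. Write $P_2$ for the projection on harmonics of degree two. The normal limit shows that $\|P_2\phi\|_2$ is bounded away from zero.

By (16), the sum in (17) has mean $pq\langle\phi,K\phi\rangle\gtrsim N^{3/2}\sqrt\Lambda$. Its variance is $O(N^2+N^3\lambda_2^2)=O(N^2\Lambda)$. This proves (17).

**(c)** Put $W_{ij}=\sqrt n\,|R_{ij}|1\{|R_{ij}|>\varepsilon\}$. A greedy deletion never lowers the mean weight. So the Phase 1 subgraph, and hence the extracted subgraph, satisfies

$$
\sum_{U\times V}W_{ij}\ \gtrsim\ N^{2-2\lambda}(|U||V|)^\lambda.
$$

Choose $r$ with $1-1/r>\lambda$. By Hölder's inequality, the left side is at most $CN^{2/r}(|U||V|)^{1-1/r}$ with probability tending to one. The extracted subgraph therefore has proportional size. Since $\Lambda\asymp N/n^2$, part (a) settles the case $n^2/N\to\infty$.

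Now let $n^2/N\to0$. Let $K'$ and $A'$ be the standardized kernel and matrix of the weights. As in (16), $\lambda_2'\asymp1/n$ and all other eigenvalues are $O(n^{-2})$. Fix a schedule, and suppose by symmetry that it starts with rows.

*The retained rows have a quadratic bias.* Just before the first column step, the active set $U$ consists of the rows with the largest values of

$$
f(x_i)=q^{-1/2}\sum_jK'(x_i,y_j).
$$

Let $b$ be the largest deleted score, and put $\phi=1\{f>b\}$. The function $f$ is piecewise affine, and its law has no atom above its minimum. So, given $Y$ and $b>\min f$, the points of $U$ are independent with density $\phi/\int\phi$.

For independent uniform points $x,x'$, apply the central limit theorem over $j$ to $(f,P_2f)$ evaluated at $x$ and at $x'$. The summands have bounded fourth moments. Their covariances between $x$ and $x'$ have $L^2$ norm at most $\|K'\|_{\rm op}\to0$. The two pairs are thus asymptotically independent. Consequently, the law of $(f(x),P_2f(x))$ given $Y$ converges in probability to

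$$
\mathcal N\Big(0,\begin{pmatrix}1&v\\v&v\end{pmatrix}\Big),\qquad v={\rm corr}\big(|Z|1\{|Z|>t\},\,Z^2\big)^2>0,
$$

where $Z$ is standard normal. Second moments converge as well. Hence $b$ converges to a finite normal quantile, and

$$
\|P_2\phi\|_2\ge\langle\phi,P_2f\rangle/\|P_2f\|_2
$$

is bounded away from zero.

Gaussian quadratic forms satisfy $\|\cdot\|_4\le3\|\cdot\|_2$ [16, Theorem 5.10]. By polar decomposition, so do harmonics of degree two. Their $L^1$ and $L^2$ norms are therefore comparable, and

$$
\|K'\phi\|_1\ge\lambda_2'\|P_2\phi\|_1-O(n^{-2})\gtrsim1/n.
$$

*The bias spreads the column sums.* Put $T_j=\sum_{i\in U}A'_{ij}$. Its conditional mean is $|U|(K'\phi)(y_j)/\int\phi$, and its conditional variance is $O(N)$. Applying (4) over all functions $\phi$ bounded by one gives

$$
\sum_j|(K'\phi)(y_j)|\ge q\|K'\phi\|_1-O_P(\sqrt N).
$$

Hence $\sum_j|T_j|\gtrsim N^2/n$. On the other hand,

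$$
\Big|\sum_jT_j\Big|\le\sqrt q\sum_i|f(x_i)|=O_P(N^{3/2})=o_P(N^2/n).
$$

The partial sums of the sorted, centered $T_j$ form a convex sequence. It vanishes at both ends and has a negative minimum of magnitude at least $cN^2/n$. Deleting a fixed proportion of the lowest columns therefore leaves a block whose mean entry in $A'$ is at least $c'/n$. Later deletions do not lower this mean.

*Passing to binary edges.* The kernel $K-(\lambda_2/\lambda_2')K'$ has operator norm $O(n^{-2})$ and bounded $L^2$ norm. By (7), its matrix has $\|\cdot\|_\square=o_P(N^2/n)$. So the extracted subgraph satisfies $\sum_{U\times V}A_{ij}\gtrsim N^2/n$, which gives (17). ∎

### 5.6 Proof of Theorem 3.4

By (2), the hypotheses of (a) imply

$$
n\rho\to\infty,\qquad \sqrt\Lambda\,n\rho\to0,\qquad \varepsilon n\rho\asymp(N\gamma)^{-1/4}\to0. \tag{18}
$$

*Step 1: verifying the assumptions.* Condition on the centered sample vector of $F$. We may assume that its squared length divided by $n$ tends to one. The variables are now independent.

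Let $\xi,\xi'$ be the components of $x_i,y_j$ along this vector. Then

$$
R_{ij}=c+\varsigma r,\qquad c=\xi\xi',\qquad \varsigma=\sqrt{(1-\xi^2)(1-\xi'^2)},
$$

where $r$ is the inner product of two uniform unit vectors in $\mathbb R^{d-1}$, independent of each other and of $\xi,\xi'$. In this step, $g,\gamma,s$ refer to $r$. This changes $g(\varepsilon)$, $\gamma$ and $s$ by factors $1+o(1)$. Put

$$
f(v)=|v|1\{|v|>\varepsilon\}/\varepsilon,\qquad \pi_1=n\varepsilon|c|,\qquad \pi_2=n\varepsilon^2(1-\varsigma).
$$

In every $L^k$, we have $\xi^2/\rho\to1$ inside the module and $n\xi^2=O(1)$ outside it. Except on an event of probability $e^{-\Omega(n)}$, we also have $n\xi^2\le C(n\rho+Z^2)$ for a standard normal $Z$. So, in every $L^k$,

$$
\pi_1=O(\varepsilon n\rho),\qquad \pi_2=O(\varepsilon^2n\rho),\qquad e^{C\pi_1}=O(1). \tag{19}
$$

Log-concavity and (15) give $P(|r|>\varepsilon-|c|)\le\gamma e^{C\pi_1}$. Thus, for fixed $j\ge1$ and $k\ge0$,

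$$
E_r\big[f(c+\varsigma r)^j(1+|r|/\varepsilon)^k\big]\le C\gamma e^{C\pi_1}. \tag{20}
$$

Suppose next that $\pi_1$ and $\pi_2$ are below a small constant. For $j\in\{1,2\}$ and $c'\in\{0,c\}$,

$$
E_r\big[(1+|r|/\varepsilon)\,|f(c+\varsigma r)^j-f(c'+r)^j|\big]\le C\gamma\,(\pi_2+n\varepsilon|c-c'|). \tag{21}
$$

To see this, note that exactly one argument exceeds the threshold on two intervals of length $O(|c-c'|+\varepsilon(1-\varsigma))$, where $g=O(n\varepsilon\gamma)$. When both exceed it, use that $f$ has slope $1/\varepsilon=O(n\varepsilon)$.

The function $u(c)=E_rf(c+r)$ is even. Integration by parts gives

$$
u''(c)=\sum_\pm\big[g(\varepsilon\pm c)/\varepsilon-g'(\varepsilon\pm c)\big].
$$

In the same range, therefore,

$$
u(c)=u(0)+\tfrac12u''(0)c^2+O(\gamma\pi_1^3),\qquad \tfrac12u''(0)\sim(1+n\varepsilon^2)g(\varepsilon)/\varepsilon. \tag{22}
$$

Include the module labels $\ell,\ell'$ in the latent points, and define

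$$
K=\frac{f(R_{ij})-u(0)}{s/\varepsilon}-\frac{\omega\,\ell\ell'}{\sqrt N}.
$$

For fixed $\xi,\xi'$ and labels, this is a kernel on the smaller sphere. By (14) and (20)–(22), its eigenvalues satisfy

$$
\begin{aligned}
\sqrt N\lambda_0&=(\omega+o(1))\,c^2/\rho^2-\omega\ell\ell'+O\big(\sqrt{N\gamma}\,(\pi_1^3+\pi_2)e^{C\pi_1}\big),\\
\sqrt N\lambda_1&=O\big(\sqrt{N\gamma}\,\varepsilon(\pi_1+\pi_2)e^{C\pi_1}\big),\\
\sqrt N\lambda_l&=O\big(\sqrt\Lambda\,e^{C\pi_1}\big)\qquad(l\ge2).
\end{aligned}
$$

When $\pi_1$ or $\pi_2$ is not small, these bounds follow from (20) alone.

The full operator norm is at most the $L^2$ norm of $\sup_l|\lambda_l|$ over $(\xi,\xi')$. Since $\sqrt{N\gamma}=\sqrt\Lambda/\varepsilon^2$, equations (18) and (19) give Assumption 2.

Similarly, $\|K\|_4^4=O(1/\gamma)=o(N)$. Dropping the label term changes $K^2$ by $o(1)$ in $L^2$. After that change, (20) and (21) bound every conditional eigenvalue of $K^2-1$ by $C(\pi_1+\pi_2+\varepsilon)e^{C\pi_1}$. This gives Assumption 1.

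A positive affine change of the weights does not affect deletion. So Phase 1 acts on the matrix $A_{ij}+\omega\ell_i\ell_j'/\sqrt N$. This is a first-order procedure whose vectors $w^t$ are the indicators of the active sets. By Corollary 3.2(b), it remains to find its stable Gaussian limit.

*Step 2: the Gaussian run.* We use Gaussian conditioning, as in [4]. Condition on the row and column sums of $G$ over all active blocks seen so far. These linear observations vanish on matrices that are supported on the current block and have zero margins. The doubly centered part of the current block is therefore still standard Gaussian on that subspace.

Suppose the active columns shrink from $V$ to $V'$. The row sums $r_i$ of the noise become

$$
r_i'=\frac{|V'|}{|V|}\,r_i+\sqrt{|V'|\,(1-|V'|/|V|)}\;Z_i+(\text{a term common to all rows}),
$$

where the $Z_i$ can be taken to be fresh independent standard normals. The sums of the remaining columns do not change.

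This is the transition of a Brownian bridge. We can therefore attach an independent Brownian motion to each row and each column so that, up to a common shift, the sum of active row $i$ divided by $\sqrt N$ is always

$$
B_i(|V|/N)+\omega\,\ell_i\,|V\cap I_Y|/N.
$$

The symmetric statement holds for columns.

Induct on the steps, using the law of large numbers. The shifted active scores have an atomless limiting law, and the required quantile is unique. The cutoffs and the retained proportions thus converge to those given by (3).

*Step 3: stability.* Compare an $\eta$-run on $\mathbf G$ with the exact run. Suppose their active sets differ on a small proportion of indices. By (13), their scores differ by at most $\delta N$ in $\ell_1$, where $\delta$ is small when this proportion and $\eta$ are small.

All but $\sqrt\delta N$ scores then differ by at most $\sqrt\delta$. Because the limiting law is atomless, any interval of length $2\sqrt\delta$ contains only a small proportion of the exact scores. The perturbed deleted set is therefore close to a sublevel set of the exact scores. That sublevel set and the exact deleted set are nested and have nearly the same size, so they are close too. Induction over the finitely many steps proves stability, and hence part (a).

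*Proof of (b).* Give the procedure $F$ and all the signs. Removing one variable from the module changes the law of the data by the Kullback–Leibler divergence $-\frac n2\log(1-\rho)\to0$. Exchanging a module variable with a null variable thus changes the law by $o(1)$ in total variation. Averaging over such exchanges shows that, uniformly in $i$, the probability of selecting $i$ given $i\in I_X$ is within $o(1)$ of its unconditional probability. Averaging over $i$ proves the claim. ∎

### 5.7 Proof of Corollary 3.5

**(a)** A mass of null variables that is bounded away from zero must pass each step. So the cutoffs in (3) are bounded above, uniformly in $\omega$. By induction, $a_t\to a_0$ and $b_t\to b_0$ as $\omega\to\infty$. Fix $\omega$ so that both limiting sensitivities exceed $1-\delta/2$.

At $\varepsilon=n^{-1/2}$, equation (2) gives $\omega_N\to\infty$. At the threshold where $N\gamma=1$, we have $\varepsilon^2\le C(\log N)/n\to0$ and $\omega_N\lesssim n\rho^2\log N\to0$. By continuity, some intermediate threshold has $\omega_N=\omega$. For that threshold,

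$$
\Lambda\asymp(n\rho)^{-4}\to0,\qquad N\gamma\asymp(\varepsilon n\rho)^{-4}\to\infty.
$$

So Theorem 3.4(a) applies.

**(b)** At a row step, the surviving null mass is at least $\alpha_{t+1}-a\ge\alpha_{t+1}/2\ge\beta_t/3$. Hence $P(B(\beta_t)>c_t)\ge2\beta_t/3$. The bound $P(Z>u)\le\frac12e^{-u^2/2}$ for $u\ge0$ then gives

$$
c_t\le\sqrt{2\beta_t\log(1/\beta_t)}<1.
$$

The same argument applies at column steps.

While both sides retain at least half of the module, the signal term in (3) is at least $3$. A module variable then passes every step if its Brownian motion stays above $-2$ on $[0,1/2]$. This has probability $1-2P(Z>2\sqrt2)>0.99$, which closes the induction.

For one-sided ranking, the signal term equals $6$, while the cutoff tends to infinity as $a\to0$. Its sensitivity therefore tends to zero. ∎
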